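\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bhmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\ddk}{\Delta d_k}
\newcommand{\hfstack}{\hat f_{\mathrm{stack}}}
\newcommand{\hfbest}{\hat f_{\mathrm{best}}}
\newcommand{\bhfstack}{\hat{\mathbf{f}}_{\mathrm{stack}}}
\newcommand{\bhfbest}{\hat{\mathbf{f}}_{\mathrm{best}}}

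\begin{document}

\title{A Short Proof of Error Reduction from Stacked Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Klusowski, and Tan showed that stacking nested least-squares estimators
gives strictly smaller population risk than selecting one of them by AIC, BIC,
or a similar criterion, provided consecutive models are a few dimensions apart.
We give a short, self-contained proof. The main observation is that the
shrinkage applied to one block of coefficients, with the other blocks held
fixed, satisfies Baranchik's classical monotonicity condition. As a result, no
derivative of either estimator, no search degrees of freedom, and no martingale
inequality is needed. Their theorem also asserts a lower bound on the risk
reduction with a universal constant. We prove this bound as stated when the
penalty parameter satisfies $\lambda\le 1$, and show that it is false as stated
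for every $\lambda>1$. For all $\lambda$, we prove it with one extra factor,
the probability that the selected model is not the null model.
\end{abstract}

\section{Introduction}

Given several regression estimators $\hat\mu_1,\hat\mu_2,\dots,\hat\mu_M$, one
can keep the most promising of them or combine them all. \emph{Stacking},
proposed by \citet{wolpert1992} and developed for regression by
\citet{breiman1996}, takes the second route and predicts with
\begin{equation}\label{eq:stacking}
\hfstack(\bx)=\sum_{k=1}^M\hat\alpha_k\hat\mu_k(\bx),
\end{equation}
where the nonnegative weights are learned from the data. In Breiman's
experiments, combining was reliably better than selecting.

\citet{chen2023} explained this for least-squares fits on nested subspaces, with
weights chosen by penalized empirical risk. Their main theorem (Theorem 4.1
therein) makes two assertions:
\begin{enumerate}[(i)]
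\item For every regression function, stacking has strictly smaller risk than
the model selected by an AIC-type criterion with penalty parameter $\lambda$.
\item The reduction is at least a universal constant times an explicit function
of the signal strength and the sample size.
\end{enumerate}
Their proof, the only one we know of, is long. It solves a nonconvex isotonic
program by a case analysis, differentiates the solution piece by piece, computes
the contribution of its jumps to the risk, and ends with two maximal
inequalities.

In this paper, we derive (i) from one summation by parts and one application of
the divergence theorem. Assertion (ii) needs a correction: when both procedures
almost always return the null model, there is almost nothing to gain. We prove
(ii) as stated for $\lambda\le1$, which is exactly the range of $\lambda$ in
which it is true. For general $\lambda$, we prove the same inequality with a
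constant depending only on $\lambda$ and the dimension of the smallest non-null
model, and this constant is the best possible up to a factor of $40$.

The tools come from the classical literature on shrinkage
\citep{baranchik1970,sclove1972,stein1981} and isotonic regression
\citep{barlow1972}. What we take from that literature and from \citet{chen2023}
is proved again here. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

We keep the setting of \citet{chen2023}. The observations are
\[
y_i=f(\bx_i)+\sigma\varepsilon_i,\qquad i=1,2,\dots,n,
\]
with fixed design points $\bx_i$, known $\sigma>0$, and independent standard
normal errors $\varepsilon_i$. Boldface turns a function into its vector of
values at the design points, and $\by=(y_1,\dots,y_n)$. For such vectors,
$\langle\mathbf u,\mathbf v\rangle=n^{-1}\sum_iu_iv_i$ and
$\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. The ordinary Euclidean
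inner product and norm are written $u\cdot v$ and $|u|$. We put
$(z)_+=\max\{z,0\}$, and $\chi^2_d$ is a central chi-squared variable with $d$
degrees of freedom.

\subsection{Nested Regression Models}

Fix index sets $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_M$ and
functions $\psi_l$, $l\in A_M$, that are orthonormal for
$\langle\cdot,\cdot\rangle$. Let $d_k$ be the size of $A_k$, let
$\ddk=d_k-d_{k-1}$, and set
\[
\hat\mu_k=\sum_{l\in A_k}\langle\by,\bpsi_l\rangle\psi_l,\qquad
f_k=\sum_{l\in A_k}\langle\bff,\bpsi_l\rangle\psi_l .
\]
The estimator $\hat\mu_0\equiv0$ is the \emph{null model}.

\subsection{Stacking and the Data-selected Best Single Model}

Let $\tau,\lambda>0$. The weights in \eqref{eq:stacking} minimize
\begin{equation}\label{eq:program}
\Bigg\|\by-\sum_{k=1}^M\alpha_k\bhmu_k\Bigg\|^2
+\frac{2\tau\sigma^2}{n}\sum_{k=1}^M\alpha_kd_k
+\frac{(\lambda-\tau)_+^2}{\lambda}\,\frac{\sigma^2}{n}\dim(\balpha)
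\end{equation}
over $\balpha\ge\mathbf 0$, where $\dim(\balpha)=\max\{d_k:\alpha_k\ne0\}$ and
$\dim(\mathbf 0)=0$. The competitor is the \emph{data-selected best single
model} $\hfbest=\hat\mu_{\hat m}$, where $\hat m$ is the smallest minimizer of
\begin{equation}\label{eq:best}
\|\by-\bhmu_k\|^2+\lambda\frac{\sigma^2d_k}{n},\qquad k=0,1,\dots,M.
\end{equation}
The choices $\lambda=2$ and $\lambda=\log n$ give AIC and BIC.

\subsection{Block Coordinates}

For $k=1,2,\dots,M$, collect the coefficients that enter at step $k$ into
\[
Z_k=\frac{\sqrt n}{\sigma}
\big(\langle\by,\bpsi_l\rangle\big)_{l\in A_k\setminus A_{k-1}},
\qquad W_k=|Z_k|^2,\qquad S_k=W_1+\dots+W_k,
\]
and let $S_0=0$. The blocks are independent, with
$Z_k\sim\N(\theta_k,I_{\ddk})$ for $\theta_k=\E[Z_k]$. Writing
$Z=(Z_1,\dots,Z_M)$ and $\theta=\E[Z]$, we have
$|\theta|^2\le n\|\bff\|^2/\sigma^2$. By orthogonality, any estimator of the
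form $\hat f=\sum_kc_k(\hat\mu_k-\hat\mu_{k-1})$ satisfies
\begin{align}
\|\by-\hat{\bff}\|^2
&=\|\by\|^2-\frac{\sigma^2}{n}\sum_{k=1}^M(2c_k-c_k^2)W_k,\label{eq:fit}\\
\|\bff-\hat{\bff}\|^2
&=\|\bff-\bff_M\|^2+\frac{\sigma^2}{n}\sum_{k=1}^M|c_kZ_k-\theta_k|^2.
\label{eq:loss}
\end{align}
In particular, $\hat m$ is the smallest maximizer of $S_k-\lambda d_k$.

\section{Main Results}

The first result has the hypotheses and the conclusions of
\citet[Theorem 4.1]{chen2023}. The only difference is the value of $C$.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $0<\tau<2$.
\begin{enumerate}[(i)]
\item If $\ddk\ge4/(2-\tau)$ for all $k$, then
$\E\big[\|\bff-\bhfstack\|^2\big]<\E\big[\|\bff-\bhfbest\|^2\big]$.
\item If $\ddk\ge5/(2-\tau)$ for all $k$, then
\begin{equation}\label{eq:main}
\E\big[\|\bff-\bhfstack\|^2\big]\le\E\big[\|\bff-\bhfbest\|^2\big]
-C\,\frac{\sigma^2}{n}\,\frac{d_1^2\tau(2-\tau)}{d_1+n\|\bff\|^2/\sigma^2}
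\end{equation}
holds with $C=\Prob(\hat m\ge1)/40$.
\end{enumerate}
\end{theorem}

\citet{chen2023} state \eqref{eq:main} with a universal $C>0$ and no restriction
on $\lambda$. That statement cannot hold. Take $f\equiv0$, $M=1$, $\lambda=2$,
$\tau=1$, and $n\ge d_1=d\ge5$. By the Cauchy--Schwarz and Chebyshev
inequalities, the entire risk of $\hfbest$ is
\[
\frac{\sigma^2}{n}\E\big[\chi^2_d\,\ind(\chi^2_d>2d)\big]
\le\frac{\sigma^2}{n}(d+1)\sqrt{2/d},
\]
while the reduction claimed in \eqref{eq:main} is $C\sigma^2d/n$. For large $d$,
the risk of $\hfstack$ would have to be negative. The second result says which
constants are possible.

\begin{theorem}\label{thm:constant}
Let $\lambda>0$, $0<\tau<2$, and $\ddk\ge5/(2-\tau)$ for all $k$. Put
$q=\Prob(\chi^2_{d_1}>\lambda d_1)$.
\begin{enumerate}[(i)]
\item Inequality \eqref{eq:main} always holds with $C=q/40$.
\item It holds with the universal constant $C=1/1120$ if $\lambda\le1$, and more
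generally if $n\|\bff_k\|^2/\sigma^2\ge(\lambda-1)d_k$ for some $k\ge1$.
\item If $f\equiv0$ and $M=1$, it fails for every $C>2q/(2-\tau)$. Consequently,
for fixed $\lambda>1$ and $\tau$, no $C>0$ is valid for all $d_1$.
\end{enumerate}
\end{theorem}

Letting $\tau\downarrow0$ in (iii) shows that, for each $\lambda>0$ and
$d_1\ge3$, the best constant depending only on $\lambda$ and $d_1$ lies between
$q/40$ and $q$. For AIC, part (ii) gives a universal constant as soon as one
non-null model captures signal $\|\bff_k\|^2$ at least as large as its variance
$\sigma^2d_k/n$.

\begin{remark}
The discrepancy can be traced to the step in the original proof where a sum over
the selected pooled blocks is bounded below by a positive minimum over
$1\le k\le M$. On the event $\hat m=0$, that sum is empty.
\end{remark}

The proof of Theorem~\ref{thm:main} has three ingredients, and each replaces a
stage of the original argument.
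First, passing from $S_k$ to its least concave majorant splits
\eqref{eq:program} into $M$ scalar problems (Section~\ref{sec:reduction}). This
replaces the Karush--Kuhn--Tucker calculation and the exchange argument that
locates the largest model in the stack.
Second, the two estimators differ on block $k$ by $h_kZ_k$, where $0\le h_k\le1$
and \emph{$W_kh_k$ is nondecreasing in $W_k$}. This leads directly to
\begin{equation}\label{eq:key}
\E\big[\|\bff-\bhfbest\|^2\big]-\E\big[\|\bff-\bhfstack\|^2\big]
>\frac{\sigma^2}{n}\sum_{k=1}^M\big((2-\tau)\ddk-4\big)\E[h_k].
\end{equation}
Monotonicity is the only regularity required. It replaces the Stein formula for
discontinuous functions of \citet{tibshirani2015}, the verification of its
hypotheses, the computation of derivatives and jumps, and the separate risk
calculations for $\lambda>\tau$ and $\lambda\le\tau$.
Third, \eqref{eq:key} shows that the risk gap controls the mean squared distance
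between the two estimators. Substituting this back into the formula for the gap
gives \eqref{eq:main}, without the maximal inequalities of \citet{shorack1976}
and Doob.

\subsection{Connections to James--Stein Shrinkage}

For $X\sim\N(\eta,I_p)$ with $p\ge3$, the estimator $(1-r(|X|^2)/|X|^2)X$ has
risk no larger than that of $X$ when $r$ is nondecreasing and
$0\le r\le2(p-2)$. This is the known-variance form of the theorem of
\citet{baranchik1970}. The inequality behind it is our
Lemma~\ref{lem:baranchik}, which we prove by integration by parts in the manner
of \citet{stein1981}. When $M=1$, $\hfbest$ is a preliminary-test estimator, and
Theorem~\ref{thm:main}(i) is essentially the result of \citet{sclove1972} that
Stein shrinkage improves on such estimators.

\citet{chen2023} point out the resemblance to blockwise James--Stein shrinkage.
They also note the obstacle: stacking pools the blocks into data-dependent
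groups, so its shrinkage factors are dependent. Our observation is that the
groups need not be tracked, because Baranchik's monotonicity condition holds
conditionally on each of the original, deterministic blocks.

\section{Reduction to a Separable Problem}\label{sec:reduction}

Let $\bar S$ be the least concave majorant on $[0,d_M]$ of the points
$(d_k,S_k)$, $0\le k\le M$, and let $t_k$ be its slope on $[d_{k-1},d_k]$. Its
graph is the upper boundary of the convex hull of these points. Thus
$t_1\ge t_2\ge\dots\ge t_M$, and
\begin{equation}\label{eq:touch}
\bar S(d_k)\ge S_k,\quad\text{with equality if $k=0$, $k=M$, or $t_k>t_{k+1}$.}
\end{equation}
The following facts are standard in isotonic regression \citep{barlow1972}.

\begin{lemma}\label{lem:slopes}
The slopes have the following properties.
\begin{enumerate}[(i)]
\item For $1\le k\le M$, we have $\hat m\ge k$ if and only if $t_k>\lambda$, and
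\begin{equation}\label{eq:maxmin}
t_k=\max_{k\le i\le M}\ \min_{0\le j<k}\ \frac{S_i-S_j}{d_i-d_j}.
\end{equation}
\item If $a_1\ge\dots\ge a_M$, then $\sum_ka_kW_k\le\sum_ka_kt_k\ddk$.
\item For every function $F$, we have $\sum_kF(t_k)W_k=\sum_kF(t_k)t_k\ddk$.
\end{enumerate}
\end{lemma}

Part (ii) bounds the objective \eqref{eq:program} below by a separable one, and
part (iii) shows that the bound is attained at the minimizer of the latter. This
gives a quick proof of the closed form found by \citet[Theorem 5.2]{chen2023},
whose $\hat\gamma_k$ is our $1/t_k$.

\begin{theorem}\label{thm:form}
Almost surely, \eqref{eq:program} has a unique minimizer, and
\begin{align*}
\hfbest&=\sum_{k=1}^M\ind(t_k>\lambda)\,(\hat\mu_k-\hat\mu_{k-1}),\\
\hfstack&=\sum_{k=1}^M(1-\tau/t_k)_+\ind(t_k>\lambda)\,
(\hat\mu_k-\hat\mu_{k-1}).
\end{align*}
\end{theorem}

\section{Relationship to Model Averaging}

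\citet{beran1998} chose monotone shrinkage factors by minimizing estimated risk,
and computed them by isotonic regression. That a single isotonic fit solves many
convex order-restricted problems goes back at least to \citet{barlowbrunk1972}.
Our proof of Theorem~\ref{thm:form} applies this idea to a discontinuous
penalty.

In the model averaging literature, \citet{hansen2014} showed that Mallows
averaging of nested models has smaller asymptotic risk than the largest model
when regressors enter in groups of at least four. This is the dimension
condition of Theorem~\ref{thm:main}(i) at $\tau=1$, with a fixed competitor in
place of a selected one. \citet{peng2023} relates Mallows averaging to blockwise
Stein rules by relaxing the monotonicity constraint. \citet{cui2026} describe
the oracle risks of selection and averaging through one pooled partition, a
population analogue of Theorem~\ref{thm:form}. Their comparison is between
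oracles, whereas Theorem~\ref{thm:main} compares two data-driven estimators at a
fixed sample size.

\section{Discussion and Conclusion}

For nested regressions, stacking improves on selection for the same reason that
Stein shrinkage improves on a preliminary test. Both procedures discard the
blocks beyond $\hat m$, and stacking applies Baranchik-type shrinkage to the
rest. This also explains the factor $\Prob(\hat m\ge1)$: shrinkage can help only
when something has been selected.

The argument uses the Gaussian assumption in Lemma~\ref{lem:baranchik} and the
nested projections in \eqref{eq:maxmin}. It does not address the extension to
ordered linear smoothers suggested by \citet{chen2023}.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

We begin with the two statements of Section~\ref{sec:reduction} and then compare
the risks. Unless indicated otherwise, sums run over $k=1,2,\dots,M$.

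\begin{proof}[Proof of Lemma~\ref{lem:slopes}]
For real $t$, let $m(t)$ be the smallest maximizer of $S_k-td_k$ over
$0\le k\le M$, so that $\hat m=m(\lambda)$. The concave function $\bar S(x)-tx$
first attains its maximum at $x=d_m$, where $m=\#\{k:t_k>t\}$. By
\eqref{eq:touch}, $\bar S(d_m)=S_m$ and $\bar S(d_k)\ge S_k$ for all $k$, so
$m(t)=m$. Hence $m(t)\ge k$ if and only if $t<t_k$. On the other hand,
$m(t)\ge k$ means that some $i\ge k$ satisfies $S_i-td_i>S_j-td_j$ for all
$j<k$, that is, that $t$ is less than the right side of \eqref{eq:maxmin}. Since
$t$ is arbitrary, (i) follows.

For any numbers $a_k$, summation by parts gives
\[
\sum_ka_k(t_k\ddk-W_k)=\sum_{k=1}^{M-1}(a_k-a_{k+1})\big(\bar S(d_k)-S_k\big).
\]
By \eqref{eq:touch}, each term on the right is nonnegative if $a_k$ is
nonincreasing, and is zero if $a_k=F(t_k)$. This proves (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:form}]
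The formula for $\hfbest$ follows from Lemma~\ref{lem:slopes}(i). Each ratio in
\eqref{eq:maxmin} has a density on $(0,\infty)$, so almost surely $t_k>0$ and
$t_k\ne\lambda$ for all $k$. We work on this event.

Put $c_k=\alpha_k+\dots+\alpha_M$ and $\xi(t)=(t-\tau)_+^2/t$. Then
$\sum_k\alpha_k\hat\mu_k=\sum_kc_k(\hat\mu_k-\hat\mu_{k-1})$, and the constraint
$\balpha\ge\mathbf 0$ becomes $c_1\ge\dots\ge c_M\ge0$. By \eqref{eq:fit}, the
objective \eqref{eq:program} equals $\|\by\|^2+(\sigma^2/n)J(c)$, where
\[
J(c)=\sum_k\Big[-(2c_k-c_k^2)W_k+2\tau c_k\ddk+\xi(\lambda)\ind(c_k>0)\ddk\Big].
\]
Replacing every $c_k$ by $\min\{c_k,1\}$ preserves the constraint, and strictly
lowers $J$ if some $c_k>1$. So we may assume $c_1\le1$. Then $2c_k-c_k^2$ is
nonincreasing in $k$, and Lemma~\ref{lem:slopes}(ii) gives
\begin{equation}\label{eq:separable}
J(c)\ge\sum_k\ddk\,\ell_{t_k}(c_k),\qquad
\ell_t(u)=tu^2-2(t-\tau)u+\xi(\lambda)\ind(u>0).
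\end{equation}

If $0<t\le\tau$, the unique minimizer of $\ell_t$ on $[0,1]$ is $0$. If
$t>\tau$, the best positive $u$ is $1-\tau/t$, with value $\xi(\lambda)-\xi(t)$,
to be compared with $\ell_t(0)=0$. This value has the sign of $\lambda-t$,
because $\xi$ vanishes on $(0,\tau]$ and increases strictly afterwards. Hence
the right side of \eqref{eq:separable} is uniquely minimized by
\[
\hat c_k=(1-\tau/t_k)_+\ind(t_k>\lambda).
\]
As $\hat c_k$ is a nondecreasing function of $t_k$, the vector $\hat c$ is
feasible, and by Lemma~\ref{lem:slopes}(iii) it gives equality in
\eqref{eq:separable}. It is therefore the unique minimizer of $J$.
\end{proof}

The risk comparison uses the following form of Baranchik's inequality.

\begin{lemma}\label{lem:baranchik}
Let $X\sim\N(\eta,I_p)$ with $p\ge3$. Suppose that $h:(0,\infty)\to[0,1]$ is not
identically zero and that $wh(w)$ is nondecreasing in $w$. Then
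\[
\E\big[h(|X|^2)\,X\cdot(X-\eta)\big]>(p-2)\,\E\big[h(|X|^2)\big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:baranchik}]
Let $\varphi$ be the density of $X$, and put
$D(x)=\big(x\cdot(x-\eta)-(p-2)\big)/|x|^2$. For $x\ne0$, we have
$D(x)\varphi(x)=-\operatorname{div}\big(\varphi(x)\,x/|x|^2\big)$. Apply the
divergence theorem outside a ball. There is no flux at infinity, so for every
$s>0$,
\begin{equation}\label{eq:flux}
\E\big[D(X)\ind(|X|^2>s)\big]=\frac1{\sqrt s}\int_{|x|^2=s}\varphi\,dA>0,
\end{equation}
where $dA$ is surface measure. The function $r(w)=wh(w)$ is nondecreasing, is
not identically zero, and tends to $0$ as $w\downarrow0$. Its
Lebesgue--Stieltjes measure $\nu$ on $(0,\infty)$ is thus nonzero, and
$r(w)=\nu((0,w))$ for all but countably many $w$. Integrating \eqref{eq:flux}
against $\nu(ds)$ gives $\E[D(X)r(|X|^2)]>0$, which is the claim. Fubini's
theorem applies because $|D(X)|\,r(|X|^2)\le|X\cdot(X-\eta)|+p$.
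\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Either hypothesis forces the integers $\ddk$ to be at least $3$. Define
\[
h_k=\min\{1,\tau/t_k\}\ind(t_k>\lambda),\qquad
g=(h_1Z_1,\dots,h_MZ_M),\qquad V=\E\big[|g|^2\big],
\]
and let $G$ be $n/\sigma^2$ times the left side of \eqref{eq:key}. By
Theorem~\ref{thm:form}, $\hfbest$ and $\hfstack$ estimate $\theta_k$ by $Z_k$
and $Z_k-h_kZ_k$ when $t_k>\lambda$, and both estimate it by $0$ otherwise. So
\eqref{eq:loss} gives
\begin{equation}\label{eq:gap}
G=2\,\E\big[g\cdot(Z-\theta)\big]-V.
\end{equation}

\emph{Part (i).} Hold all blocks other than $Z_k$ fixed. Every numerator in
\eqref{eq:maxmin} is $W_k$ plus a nonnegative constant. Hence, as a function of
$W_k$, the slope $t_k$ increases to infinity, while $t_k/W_k$ is nonincreasing.
It follows that
\[
W_kh_k=\min\{W_k,\ \tau W_k/t_k\}\,\ind(t_k>\lambda)
\]
is nondecreasing in $W_k$ and is not identically zero. Applying
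Lemma~\ref{lem:baranchik} to $Z_k$ conditionally on the other blocks, and
summing over $k$, we get
\begin{equation}\label{eq:cross}
\E\big[g\cdot(Z-\theta)\big]>\sum_k(\ddk-2)\,\E[h_k].
\end{equation}
By Lemma~\ref{lem:slopes}(iii) and $h_kt_k\le\tau$,
\begin{equation}\label{eq:square}
V=\E\Big[\sum_kh_k^2W_k\Big]=\E\Big[\sum_kh_k^2t_k\ddk\Big]
\le\tau\sum_k\ddk\,\E[h_k].
\end{equation}
Substituting \eqref{eq:cross} and \eqref{eq:square} into \eqref{eq:gap} gives
$G>\sum_k\big((2-\tau)\ddk-4\big)\E[h_k]$. This is \eqref{eq:key}, and it proves
(i).

\emph{Part (ii).} Now $(2-\tau)\ddk-4\ge(2-\tau)\ddk/5$, so \eqref{eq:key} and
\eqref{eq:square} imply
\begin{equation}\label{eq:VG}
V\le\frac{5\tau}{2-\tau}\,G.
\end{equation}
Let $\rho=\Prob(\hat m\ge1)=\Prob(t_1>\lambda)$. We bound the two halves of
$\E[g\cdot(Z-\theta)]$ separately. By Lemma~\ref{lem:slopes}(iii),
\[
g\cdot Z=\sum_kh_kt_k\ddk\ge d_1\min\{t_1,\tau\}\,\ind(t_1>\lambda).
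\]
Conditioning on $t_1>\lambda$ can only increase $t_1$ stochastically. Moreover,
$t_1\ge W_1/d_1$ by \eqref{eq:maxmin}, and $W_1/d_1$ stochastically dominates
$U=\chi^2_{d_1}/d_1$, which has $\E[U]=1$ and $\E[U^2]=1+2/d_1\le2$. Since
$\min\{u,\tau\}\ge\frac\tau2\min\{u,2\}\ge\frac\tau2(u-u^2/8)$ for $u\ge0$,
\begin{equation}\label{eq:gZ}
2\,\E[g\cdot Z]\ge2d_1\rho\,\E\big[\min\{U,\tau\}\big]\ge\frac{3\tau d_1\rho}{4}.
\end{equation}
Next, $g=0$ unless $t_1>\lambda$, so the arithmetic--geometric mean inequality
gives
\begin{equation}\label{eq:gtheta}
2\,g\cdot\theta\le2|g||\theta|
\le\frac{\tau d_1}{4}\ind(t_1>\lambda)+\frac{4|\theta|^2}{\tau d_1}|g|^2.
\end{equation}
Insert \eqref{eq:gZ} and \eqref{eq:gtheta} into \eqref{eq:gap}, and then use
\eqref{eq:VG}:
\[
\frac{\tau d_1\rho}{2}
\le G+\Big(1+\frac{4|\theta|^2}{\tau d_1}\Big)V
\le\frac{G}{2-\tau}\Big(2+4\tau+\frac{20|\theta|^2}{d_1}\Big)
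\le\frac{20\,(d_1+|\theta|^2)}{(2-\tau)\,d_1}\,G.
\]
Since $|\theta|^2\le n\|\bff\|^2/\sigma^2$, this gives \eqref{eq:main} with
$C=\rho/40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
We keep the notation of the previous proof. For every $k\ge1$, we have
$\rho\ge\Prob(S_k>\lambda d_k)$. Taking $k=1$ gives $\rho\ge q$, since $S_1$
stochastically dominates $\chi^2_{d_1}$. This proves (i).

For (ii), let $k$ satisfy the stated condition; when $\lambda\le1$, every $k$
does. The variable $S_k$ is noncentral chi-squared with $d_k\ge3$ degrees of
freedom and noncentrality $\delta=n\|\bff_k\|^2/\sigma^2$. Its mean $d_k+\delta$
is at least $\lambda d_k$, so $\rho\ge\Prob(Y>0)$, where $Y$ is $S_k$
standardized to mean zero and variance one. The second and fourth cumulants of
$S_k$ are $2(d_k+2\delta)$ and $48(d_k+4\delta)$, whence
\[
\E[Y^4]=3+\frac{12(d_k+4\delta)}{(d_k+2\delta)^2}\le3+\frac{12}{d_k}\le7.
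\]
By the H\"older and Cauchy--Schwarz inequalities,
\[
1=\big(\E[Y^2]\big)^3\le\big(\E|Y|\big)^2\,\E[Y^4]
=4\big(\E[(Y)_+]\big)^2\,\E[Y^4]\le28\,\Prob(Y>0).
\]
Thus $\rho/40\ge1/1120$.

For (iii), we have $\theta=0$ and $\rho=q$, and
$g\cdot Z=h_1t_1d_1\le\tau d_1\ind(t_1>\lambda)$. So \eqref{eq:gap} gives
$G\le2\tau d_1q$, whereas \eqref{eq:main} reads $G\ge C\tau(2-\tau)d_1$. This
forces $C\le2q/(2-\tau)$. If $\lambda>1$, then $q\to0$ as $d_1\to\infty$ (with
$n\ge d_1$) by the law of large numbers.
\end{proof}

\end{document}
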